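# When Estimation Error Stabilizes Distributed Primal-Dual Learning under Coupled Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed and scalable primal-dual (DSPD) algorithm of Dai, Wang, Wang and Yu for constrained multi-agent reinforcement learning (CMARL), agents act on push-sum estimates of the policy parameters and Lagrange multipliers. We ask whether they would do better with the true values, and show that they can do worse. Each estimate runs ahead of or behind the true variable by a lead time determined by the learning network. Under a positivity condition on these leads, DSPD with constant learning rates reaches primal and dual stationarity at rate $\mathcal O(1/M)$, up to sampling and truncation errors. This holds from every initial point, for nonconvex problems, and over time-varying directed networks. We give a problem on which every connected undirected network converges except the complete one, whose estimates are exact. For nearest-neighbor constraints on a $d$-dimensional torus of $N$ agents, we find the exact condition number at which the effect fails. It is asymptotic to $2N$ for $d=1$ and to $(20/\pi)\log N$ for $d=2$, and it tends to about $14.03$ for $d=3$.

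## I. Introduction

Lagrangian methods for constrained reinforcement learning tend to oscillate around a solution. The usual remedy is an added damping term, such as PID control [3], optimism [4], or an augmented Lagrangian [5]. Ramirez and Lacoste-Julien [6] related dual optimism to the augmented Lagrangian and deduced local convergence for nonconvex problems. Distributed equilibrium seeking also uses added damping [7].

For networked CMARL, Ying et al. [2] obtained a stationarity rate of $\mathcal O(M^{-2/3})$ and a sample complexity of $\tilde{\mathcal O}(\epsilon^{-3.5})$. Dai et al. [1] introduced DSPD, which allows coupled policies and tracks all parameters by push-sum. They proved stationarity in the policy alone, at one of $\tilde{\mathcal O}(\epsilon^{-2})$ iterates, and left constraint violation open.

In [1], as in other consensus-based analyses [8], the estimation error is a loss to be bounded. Disagreement is known to regularize unconstrained decentralized SGD [9], but we know of no result in which it stabilizes a primal-dual method. This paper determines when it does. The contributions are as follows.

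1. We define a *lead matrix* for the learning network. Under a positivity condition on it, which includes a constraint qualification, DSPD has rate $\mathcal O(1/M)$ and sample complexity $\mathcal O(\epsilon^{-2})$ for the full stationarity measure. Without sampling or truncation error, the residual of the last iterate tends to zero, and from a feasible start the constraint violations are square-summable (see Theorem 1).
2. We verify the condition for broad classes of problems, including ones with the coupled softmax policy of [1]. We also show that convergence is lost when the estimates are exact (see Theorem 2).
3. We find the sharp limit of the effect on lattices. The admissible condition number is unbounded in $N$ exactly in the dimensions where random walk is recurrent (see Theorem 3).

Our proof combines the Lagrangian with squared residuals, in the spirit of Di Pillo and Grippo [10]. A feasible start and local regularity are also used in [11] to deactivate a bound on the multipliers.

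Sections II–IV describe the networks, the problem and the algorithm. Section V states the results, Section VI gives examples, and Section VII concludes. Sections VIII and IX contain the proofs.

**Notations:** $|\cdot|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $x_-=\max\{-x,0\}$. Constants $C$ may depend on the problem, the multiplier bound and the networks. They do not depend on the learning rates, batch sizes, truncation distance, horizon or initial point.

## II. Network Preliminaries

There are $N$ agents. The environmental network $\mathcal G^E$ is connected and undirected, with graph distance $\mathrm{dist}$. The learning networks $\mathcal G^L_m$, $m\ge1$, are directed and contain all self-loops. They are uniformly strongly connected: their union over each block of a fixed number of rounds is strongly connected.

Let $[W_m]_{ij}$ be the reciprocal of the out-degree of $j$ if $j$ sends to $i$ in round $m$, and zero otherwise. Put $W_{m:k}=W_m\cdots W_k$, $p_1=\mathbf 1$ and $p_{m+1}=W_mp_m$. By [12], there are $\lambda\in(0,1)$ and stochastic vectors $\nu_m$ such that
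$$|[W_{m:k}]_{ij}-\nu_{i,m}|\le C\lambda^{m-k},\qquad \inf_{i,m}p_{i,m}>0.\tag{1}$$

A *torus* is the nearest-neighbor graph on $\mathbb Z_n^d$, with $n\ge4$ even and $N=n^d$.

## III. CMARL Problem under Coupled Policies

### A. Problem formulation

We use the model of [1], with finite state and action spaces and discount factor $\gamma$. The next state of agent $i$ depends on its own action and on the states within distance one. Its rewards $f_i,g_i$ depend on its own state and action. Its policy $\pi_i$ depends on the states and parameters within distance $\kappa_p\ge1$. Each parameter $\theta_i$ ranges over a whole Euclidean space.

Let $F_i,G_i$ be the discounted returns of $f_i,g_i$. The goal is to maximize $F=\frac1N\sum_iF_i$ subject to $G_i\ge c_i$. With $h_i=(G_i-c_i)/N$, the Lagrangian is
$$\mathcal L(\theta,\mu)=F(\theta)+\langle\mu,h(\theta)\rangle,\qquad \mu\in\mathcal U=[0,\bar\mu]^N.$$

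**Assumption 1.** Each $\log\pi_i$ is twice continuously differentiable in $\theta$, with bounded first and second derivatives.

### B. Approximate first-order stationary point

The stationarity measure of [1], [2] is $\mathcal E=\mathcal X^2+\mathcal Y^2$, where
$$\mathcal X(\theta,\mu)=\max_{\mu'\in\mathcal U,\ |\mu'-\mu|\le1}\langle h(\theta),\mu-\mu'\rangle,\qquad \mathcal Y(\theta,\mu)=|\nabla_\theta\mathcal L(\theta,\mu)|.$$
We call $b\in\mathbb R^N$ *$\tau$-active at $\theta$* if $b_j=0$ whenever $|h_j(\theta)|>\tau$.

### C. Constraint Jacobians

Let $\hat h(\theta^1,\dots,\theta^N)$ be the constraint vector when each agent $l$ executes its policy with its own copy $\theta^l$ of $\theta$. By Assumption 1, $F$ and $\hat h$ are bounded, with bounded first and second derivatives.

Let $B^l_{jk}(\theta)=\partial\hat h_j/\partial\theta^l_k$, evaluated with all copies equal to $\theta$. Then $B=\sum_lB^l$ is the Jacobian of $h$.

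## IV. DSPD Algorithm and Its Lead Matrix

### A. Estimation of agent-specific parameters

Let $x_m$ be a coordinate of $\theta_{j,m}$, or the multiplier $\mu_{j,m}$, and let $\mathsf e_j$ be the $j$th unit vector. Starting from $\breve x_1=x_1\mathbf1$, DSPD computes agent $i$'s estimate by
$$\hat x^i_m=\frac{[W_m\breve x_m]_i}{p_{i,m+1}},\qquad \breve x_{m+1}=W_m\big(\breve x_m+N(x_{m+1}-x_m)\mathsf e_j\big).$$
Unrolling the recursion gives
$$\hat x^i_m=x_m+\sum_{k<m}H^{ij}_{m,k}(x_{k+1}-x_k),\qquad H^{ij}_{m,k}=\frac{N[W_{m:k}]_{ij}}{p_{i,m+1}}-1.\tag{2}$$
Since $p_{m+1}=W_{m:k}p_k$ and $\mathbf1^\top p_k=N$, (1) implies $|H^{ij}_{m,k}|\le C\lambda^{m-k}$.

Put $\ell_{ij,m}=\sum_{k<m}H^{ij}_{m,k}$. If $x$ moves at constant speed, agent $i$'s estimate is exactly $\ell_{ij,m}$ rounds ahead of it.

**Assumption 2.** There is a *lead matrix* $L=[\ell_{ij}]$ such that
$$\epsilon_R:=\frac1R\max_{i,j}\sup_{J}\Big|\sum_{m\in J}(\ell_{ij,m}-\ell_{ij})\Big|\to0\quad\text{as }R\to\infty,$$
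where $J$ ranges over intervals of at most $R$ rounds.

**Lemma 1.** Assumption 2 holds for periodic networks. For a fixed network with stationary distribution $\nu=W\nu$,
$$\ell_{ij}=\sum_{k\ge2}\big([W^k]_{ij}/\nu_i-1\big).\tag{3}$$
If the network is also undirected, then $L$ is symmetric and positive semidefinite, and every $\ell_{ii}$ is positive unless the network is complete. On the complete network, $H\equiv0$.

With the terms $k=0,1$ included, the sum in (3) equals $\mathbb E_\nu\mathsf T_i-\mathbb E_j\mathsf T_i$, where $\mathsf T_i$ is the time at which the random walk hits $i$ [13, Ch. 2]. Roughly, agents close to $j$ anticipate its variables, and distant agents lag behind them.

### B. The updates

In round $m$, each agent $l$ executes its policy with $\hat\theta^l_m$. DSPD averages $K_m$ independent bounded samples for each update. By [1, Lemma 5], the dual samples have conditional mean $\hat h(\hat\theta_m)$, and agent $i$'s policy samples have conditional mean
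$$\frac1N\sum_{s\le s'}\gamma^{s'}\,\mathbb E\Big[\sum_{j:\,\mathrm{dist}(i,j)\le\kappa+2\kappa_p}\big(f_{j,s'}+\hat\mu^i_{j,m+1}g_{j,s'}\big)\sum_l\nabla_{\theta_i}\log\pi_{l,s}(\hat\theta^i_m)\Big].\tag{4}$$
Here $\kappa$ is the truncation distance, $s,s'$ are times along a trajectory of the executed policy, and $\pi_{l,s}$ is the probability of agent $l$'s action at time $s$.

We keep the updates of [1] but use constant learning rates, $\eta$ for the policy and $\beta$ for the multipliers:
$$\begin{aligned}\mu_{m+1}&=P_{\mathcal U}\big(\mu_m-\beta(\hat h(\hat\theta_m)+e^\mu_m)\big),\\ \theta_{i,m+1}&=\theta_{i,m}+\eta\big(\nabla_{\theta_i}\mathcal L(\theta_m,\hat\mu^i_{m+1})+D_{i,m}+e^\theta_{i,m}\big).\end{aligned}\tag{5}$$
The term $D_{i,m}$ is (4) minus its value when all copies equal $\theta_m$. The term $e_m=(e^\mu_m,e^\theta_m)$ collects the sampling errors and the truncation bias at $\theta_m$.

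By (2), $\hat\mu$ is bounded. Assumption 1 therefore gives $|e_m|\le C$ and $|D_m|\le C\min\{1,\max_l|\hat\theta^l_m-\theta_m|\}$.

In the *noiseless mode*, sample averages are replaced by their means and no reward is truncated. Then $e\equiv0$, but the push-sum errors remain.

**Lemma 2.** We have $B^l_{jk}=0$ if $\mathrm{dist}(l,k)>\kappa_p$, and $N|B^l_{jk}|\le C_1\gamma^{\mathrm{dist}(j,l)/\kappa_p}$. The constant $C_1$ depends only on $\gamma$ and the bounds on rewards and scores. Moreover,
$$\mathbb E|e_m|^2\le C\big(K_m^{-1}+\gamma^{2(\kappa+1)/\kappa_p}\big),$$
and the second term is absent if no reward is truncated.

## V. Convergence Results

Weight the Jacobian by the leads of the policy estimates and of the multiplier estimates:
$$S_{jk}=\sum_l\ell_{lk}B^l_{jk},\qquad T_{jk}=\ell_{kj}B_{jk},\qquad \tilde B=S+T.\tag{6}$$

**Assumption 3 (positive lead).** There are $\tau,c_0>0$ such that, for every $\theta$ and every $b$ that is $\tau$-active at $\theta$,
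$$\langle B(\theta)^\top b,\tilde B(\theta)^\top b\rangle\ge c_0|b|^2 .$$

This implies that the gradients of nearly active constraints are linearly independent. It cannot hold with exact estimates if any constraint is ever active.

For intuition, suppose that all relevant leads equal $\ell>0$ and the projection is inactive. Then $\hat\mu\approx\mu-\ell\beta h$, so the policy step approximately ascends the augmented Lagrangian $\mathcal L-\frac{\ell\beta}2|h|^2$.

### A. Main results

Assumptions 1 and 2 are in force throughout. Write $\mathcal E_m=\mathcal E(\theta_m,\mu_m)$.

**Theorem 1 (Positive lead gives convergence).** Suppose Assumption 3 holds. There are $\beta_0,\omega_0>0$ such that, whenever $\beta\ge\beta_0$ and $\eta\beta\le\omega_0^2$, there is a constant $C_*=C_*(\eta,\beta)$ with
$$\sum_{m=1}^M\mathcal E_m\le C_*\Big(1+\sum_{m=1}^M|e_m|^2\Big)\tag{7}$$
for every initial point, every $M$ and every sample path. Moreover:

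(i) With batch size $K$,
$$\frac1M\sum_{m=1}^M\mathbb E\,\mathcal E_m=\mathcal O\Big(\frac1M+\frac1K+\gamma^{2(\kappa+1)/\kappa_p}\Big).$$

(ii) If no reward is truncated and $\sum_m1/K_m<\infty$, then $\mathcal E_m\to0$ almost surely.

(iii) In the noiseless mode, suppose that $\theta_1$ is feasible, $\mu_1=0$, and $\bar\mu$ exceeds the threshold (19) below. Then $\sum_m|h(\theta_m)_-|^2<\infty$ and $\mu_{j,m}h_j(\theta_m)\to0$ for every $j$.

Taking $M=K=\lceil1/\epsilon\rceil$ in (i) uses $\mathcal O(\epsilon^{-2})$ trajectories. The slower rates of [1], [2] need no constraint qualification, and [2] also allows nonlinear utilities.

**Theorem 2 (Which networks supply the lead).**

(i) Let the policies be tabular softmax with logits $\sum_kA_{jk}\theta_k$ for agent $j$. Let each $G_j$ depend only on the policy of agent $j$, and let $F$ be arbitrary. Put $\tilde A=(L+L^\top)\circ A$. If $A\tilde A^\top+\tilde AA^\top$ is positive definite, then Assumption 3 holds for almost every $c\in\mathbb R^N$. For $A=I$, this covers every fixed connected undirected learning network except the complete one.

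(ii) Let both networks be a torus with $d\le2$, with arbitrary coupled policies and constraints. Suppose that $|\sum_jb_j\nabla G_j(\theta)|\ge\sigma|b|$ for some $\sigma,\tau>0$, all $\theta$ and all $\tau$-active $b$. Then Assumption 3 holds if $n\ge n_0(\sigma,\gamma,\kappa_p,C_1)$.

(iii) There is a problem that satisfies Assumption 3 on every network with $\min_i\ell_{ii}>0$, but on which noiseless DSPD fails over the complete network. Specifically, from the feasible start $(\theta_1,\mu_1)=(0,0)$, we have $\mathcal E_m\not\to0$ for all sufficiently small $\eta\beta$. The same failure occurs on the directed cycle with $N\ge3$.

For the last theorem, let both networks be a torus of any dimension. Write $\ell_0=\ell_{ii}$, and $\ell_1=\ell_{ij}$ for adjacent $i,j$. Let $\mathcal C(\chi)$ be the class of problems in which:

- each policy uses only its owner's parameter;
- each $G_j$ depends only on the policies of $j$ and its neighbors;
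- for some $\sigma,\tau>0$, we have $\sigma|b|\le|B(\theta)^\top b|\le\chi\sigma|b|$ for all $\theta$ and all $\tau$-active $b$.

**Theorem 3 (Sharp threshold).** Let
$$\chi^*=\frac{3\ell_0+\ell_1}{\ell_0-\ell_1}.$$

(i) If $\chi<\chi^*$, every problem in $\mathcal C(\chi)$ satisfies Assumption 3.

(ii) If $\chi>\chi^*$, some problem in $\mathcal C(\chi)$ has initial points, arbitrarily close to its optimal primal-dual pair, from which $\mathcal E_m\not\to0$ in the noiseless mode for all sufficiently small $\eta\beta$.

(iii) As $n\to\infty$, $\chi^*\sim2N$ for $d=1$ and $\chi^*\sim\frac{20}\pi\log N$ for $d=2$. For $d\ge3$,
$$\chi^*\to\frac{4(2d+1)}{1-\mathsf p_d}-\frac{16d(d+1)}{2d+1}-1,$$
where $\mathsf p_d$ is the return probability of simple random walk on $\mathbb Z^d$.

## VI. Examples

### A. The coupled softmax policy

The simulations in [1] use $A=0.9I+0.1P$, where $P$ averages over the other agents in the coupling neighborhood. Suppose these neighborhoods have equal size, so that $P$ is symmetric and stochastic. Let the learning network be fixed, undirected, vertex-transitive and not complete.

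By Lemma 1, $|\ell_{ij}|\le\ell_{11}$ and $\ell_{11}>0$. Hence $\tilde A=2\ell_{11}(0.9I+0.1P')$ with $|P'|\le1$, and
$$y^\top A\tilde A^\top y\ge2\ell_{11}(0.81-0.18-0.01)|y|^2.$$
The matrix condition of Theorem 2(i) therefore holds.

### B. Communicating less often

Suppose the complete network is used in every $Q$th round, with no communication in between. Counting the nonzero terms in (2) gives
$$L=\frac{(Q-1)(Q-2)}{2Q}\,(NI-\mathbf 1\mathbf 1^\top).$$
On the problem of Theorem 2(iii), DSPD thus converges if the agents communicate every third round, and fails if they communicate every round.

## VII. Conclusions

The push-sum error in DSPD acts as an extrapolation whose sign and size are set by the learning network. A positive lead damps the primal-dual oscillation and gives global convergence to stationarity. Exact estimates give no damping, and a negative lead can amplify the oscillation.

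Our results concern constant learning rates with a fast multiplier, and do not cover the vanishing schedule of [1]. We have not tracked the dependence of $\beta_0,\omega_0,C_*$ on $N$. Finding the network with the fastest convergence remains open.

## VIII. Analysis of Main Results

### A. Analysis of Theorem 1

Fix an integer $R$, on which the constants $C$ will not depend. Since $\mathcal E$ is bounded, we may assume that $R$ divides $M$. Split $\{1,\dots,M\}$ into consecutive *windows* $I$ of length $R$.

For a sequence $x$, put $\|x\|^2=\sum_{m=1}^M|x_m|^2$, $\Delta x_1=x_1$, and $\Delta x_m=x_m-x_{m-1}$ for $m\ge2$. The letter $J$ denotes an interval. We use two lemmas, proved in the Appendix.

**Lemma 3 (Averaging).** Let $k_m$ be $\ell_{ij,m}-\ell_{ij}$ or $\ell_{ij,m+1}-\ell_{ij}$. For scalar sequences $x,y$,
$$\sum_I\max_{J\subseteq I}\Big|\sum_{m\in J}k_mx_my_m\Big|\le\epsilon_R\|x\|\|y\|+CR\big(\|\Delta x\|\|y\|+\|x\|\|\Delta y\|\big).$$

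**Lemma 4 (Energy under projection).** On $I=\{s,\dots,s+R-1\}$, let $x_s\in[0,\bar\mu]$ and
$$x_{m+1}=P_{[0,\bar\mu]}(x_m+\zeta_m+v_m/2+w_m),\qquad v_m=\zeta_{m+1}-\zeta_m.$$
Set $\psi_m=0$ if $x_m=\bar\mu$ and $\zeta_m>0$, or if $x_m=0$ and $\zeta_m<0$. Otherwise set $\psi_m=\zeta_m^2/2$. Put
$$\varrho_I=\max_{m\in I}\max\{|v_m|,|w_m|\},\qquad o_I=\max_Iv-\min_Iv,\qquad \phi_I=\max_{J\subseteq I}\Big|\sum_{m\in J}v_mw_m\Big|.$$
Then
$$\psi_{s+R}-\psi_s\le\sum_{m\in I}(x_{m+1}-x_m)v_m+2\phi_I+C(\varrho_I^2+R^2o_I^2).$$

*Proof of Theorem 1.* Assume $\beta\ge1$ and $\omega:=\sqrt{\eta\beta}\le1$, so that $\eta\le1/\beta$. Put
$$a_m=\theta_{m+1}-\theta_m,\quad b_m=\mu_{m+1}-\mu_m,\quad u_m=\nabla_\theta\mathcal L(\theta_m,\mu_m),\quad u_m^+=u_m+B_m^\top b_m.$$
Here $h_m,B_m,S_m,T_m,\tilde B_m$ denote values at $\theta_m$. We have $|a_m|\le C\eta$ and $|u_{m+1}-u^+_m|\le C|a_m|$.

Let $\iota=0$ if $\theta_1$ is feasible and $\mu_1=0$, and let $\iota=1$ otherwise. Define
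$$Z=\omega^2+\iota\beta^2+\frac{\|e\|^2}\eta,\qquad \Omega^2=\beta\|a\|^2+\eta\|b\|^2+Z,\qquad \delta=\frac1\beta+\frac1R+\epsilon_R+R^3\omega.$$
Steps 1–5 show that $\eta\|b\|^2\le C\delta\Omega^2$. Step 6 then bounds $\Omega$.

**Step 1: expansion.** Let $\xi_m=-\beta(\hat h(\hat\theta_m)+e^\mu_m)$. Define $S'_m$ and $T'_m$ by (6), with the leads $\ell_{lk,m}$ and $\ell_{kj,m+1}$ respectively.

In (2), replace every past increment of $\theta$ by $a_m$, and of $\mu$ by $b_m$. By the decay of $H$ and Young's convolution inequality, the resulting errors have norms at most $C\|\Delta a\|$ and $C\|\Delta b\|$. Likewise, $\|\hat\theta^l-\theta\|\le C\|a\|$ and $|\hat\theta^l_m-\theta_m|\le C\eta$. Taylor expansion in (5) gives
$$\begin{aligned}a_m&=\eta(u^+_m+T_m'^\top b_m+q_m),&\|q\|&\le C(\|a\|+\|\Delta b\|+\|e\|),\\ \xi_m&=-\beta(h_m+S'_ma_m+r_m),&\|r\|&\le C(\|\Delta a\|+\eta\|a\|+\|e\|).\end{aligned}\tag{8}$$

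Call a sequence *small* if its norm is at most $C\sqrt\eta\,\Omega$. The sequences $e,\eta a,\eta b,\eta q$ are small, and hence so are $a-\eta u^+$ and $a-\eta u$. The sequence $\eta\Delta u$ is small, because $|\Delta u_{m+1}|\le C(|a_m|+|b_m|)$ and $\eta|u_1|\le C\sqrt\eta\,\omega$. It follows that $\Delta a$ and $r$ are small.

Define
$$\zeta_m=-\beta\big(h_m+\eta(S_m-\tfrac12B_m)u_m\big),\qquad v_m=\zeta_{m+1}-\zeta_m,\qquad w_m=\xi_m-\zeta_m-\tfrac12v_m.$$
Since $B$ and $S$ are bounded and Lipschitz,
$$v_m=-\beta\big(B_ma_m+\eta(S_m-\tfrac12B_m)B_m^\top b_m+O(\eta|a_m|)\big).\tag{9}$$
Consequently,
$$v=-\beta(Ba+\text{small}),\qquad w=-\beta\big((S'-S)a+\text{small}\big),\tag{10}$$
$$\|v\|+\|w\|\le C\sqrt\beta\,\Omega,\qquad\|\Delta v\|\le C\omega\sqrt\beta\,\Omega.\tag{11}$$
We will bound $X=\beta^{-1}\sum_m\langle b_m,v_m\rangle$ from both sides.

**Step 2: upper bound on $X$.** Insert (8) into (9), and use
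$$\langle B_m^\top b_m,\ u_m^+-\tfrac12B_m^\top b_m\rangle=\tfrac12(|u_m^+|^2-|u_m|^2).$$
This gives
$$X=-\frac\eta2\sum_m(|u^+_m|^2-|u_m|^2)-\eta\sum_m\langle B_m^\top b_m,(S_m+T'_m)^\top b_m\rangle+O\big(\eta\|b\|(\|a\|+\|q\|)\big).$$
In the first sum, replace $u_m^+$ by $u_{m+1}$ and telescope. The first term is then at most $C\eta+C\|a\|(\|\eta u^+\|+\eta\|a\|)\le C\Omega^2/\beta$. Also, $\eta\|b\|(\|a\|+\|e\|)\le2\Omega^2/\beta$. Hence
$$X\le-\eta\sum_m\langle B_m^\top b_m,(S_m+T'_m)^\top b_m\rangle+\frac{C\Omega^2}\beta+C\eta\|b\|\|\Delta b\|.\tag{12}$$
In particular, $X\le C\Omega^2$.

**Step 3: the multiplier increments vary slowly.** Put $n_m=\xi_m-b_m$, which lies in the normal cone of $\mathcal U$ at $\mu_{m+1}$. Then $\Lambda:=\sum_m\langle n_m,b_m\rangle\ge0$ and $\langle n_{m-1},b_m\rangle\le0$. With $w'=w-v/2$, we have $\xi_m=\zeta_{m+1}+w'_m$. Therefore
$$\tfrac12|b_M|^2+\tfrac12\|\Delta b\|^2+\Lambda\le\sum_m\langle b_m,\Delta\xi_m\rangle=\beta X+\langle b_1,\zeta_1\rangle+\sum_m\langle b_m,\Delta w'_m\rangle.$$
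Summation by parts bounds the last sum by $\frac14(|b_M|^2+\|\Delta b\|^2)+\|w'\|^2$.

If $\iota=1$, then $|\zeta_1|\le C\beta$. If $\iota=0$, then $b_1\ge0$ and $\zeta_1\le C\omega^2$ coordinatewise. In both cases $\langle b_1,\zeta_1\rangle\le C\Omega^2$, and the initial energy in Lemma 4 satisfies $\psi_1\le C\Omega^2$. By (11),
$$\|\Delta b\|^2+\Lambda\le C\beta\Omega^2.\tag{13}$$

Coordinatewise, $|b_{j,m}||\xi_{j,m}|=b_{j,m}^2+n_{j,m}b_{j,m}$. By (8), $\|h+\xi/\beta\|\le C\Omega/\sqrt\beta$. Together with (13), these give
$$\omega^2\sum_{m,j}|h_{j,m}||b_{j,m}|\le\eta\|b\|^2+C\omega\Omega^2.\tag{14}$$

**Step 4: lower bound on $X$.** Apply Lemma 4 to each multiplier $\mu_j$ on each window. We have
$$\max_I|a_m|^2\le\frac2R\sum_I|a_m|^2+2R\sum_I|\Delta a_m|^2.$$
So (10) and (11) give
$$\sum_I\varrho_I^2\le C\beta\Omega^2(R^{-1}+R\omega^2),\qquad\sum_IR^2o_I^2\le R^3\|\Delta v\|^2\le CR^3\omega^2\beta\Omega^2.$$

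To bound $\phi_I$, write the $j$th coordinate of $(S'_m-S_m)a_m$ as $\sum_{l,k}(\ell_{lk,m}-\ell_{lk})B^l_{jk}(\theta_m)a_{k,m}$. Apply Lemma 3 with $x_m=B^l_{jk}(\theta_m)a_{k,m}$ and $y_m=v_{j,m}$, noting that $\Delta x$ is small. Treat the small part of $w$ by Cauchy–Schwarz. The result is
$$\sum_I\phi_I\le C\beta(\epsilon_R+R\omega)\Omega^2.$$
Summing Lemma 4 over windows and coordinates, and using $\psi_{M+1}\ge0$, we obtain
$$X\ge-C\delta\Omega^2.\tag{15}$$

**Step 5: damping.** By (13), the last term of (12) is at most $C\omega\Omega^2$. Apply Lemma 3 with $x_m=b_{j,m}$ and $y_m=B_{jk}(\theta_m)[B_m^\top b_m]_k$. Both sequences have norm at most $C\Omega/\sqrt\eta$, and their differences have norm at most $C\sqrt\beta\,\Omega$. So replacing $T'$ by $T$ in (12) costs at most $C(\epsilon_R+R\omega)\Omega^2$. With (15), this gives
$$\eta\sum_m\langle B_m^\top b_m,\tilde B_m^\top b_m\rangle\le C\delta\Omega^2.\tag{16}$$

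Let $b'_m$ keep the coordinates of $b_m$ with $|h_{j,m}|>\tau$. Then $b_m-b'_m$ is $\tau$-active, so Assumption 3 yields
$$\langle B_m^\top b_m,\tilde B_m^\top b_m\rangle\ge\tfrac{c_0}2|b_m|^2-C|b'_m|^2.$$
Since $|b_{j,m}|\le\bar\mu$, (14) gives
$$\eta\|b'\|^2\le\frac{\eta\bar\mu}\tau\sum_{m,j}|h_{j,m}||b_{j,m}|\le\frac{C\Omega^2}\beta.$$
Combining these bounds with (16),
$$\eta\|b\|^2\le C\delta\Omega^2.\tag{17}$$

**Step 6: ascent.** Write $\mathcal L_m=\mathcal L(\theta_m,\mu_m)$. By smoothness,
$$\mathcal L_{m+1}-\mathcal L_m\ge\langle h_m,b_m\rangle+\langle u^+_m,a_m\rangle-C|a_m|^2.$$
Sum over $m$ and multiply by $\omega^2$. Using (14), the smallness of $a-\eta u^+$, and then (17),
$$\omega^2(\mathcal L_{M+1}-\mathcal L_1)\ge\beta\|a\|^2-\eta\|b\|^2-C\omega\Omega^2\ge(1-C\delta)\Omega^2-Z.$$
Choose $R$, and then $\beta_0$ and $\omega_0$, so that $C\delta\le\frac12$. Then
$$\tfrac12\Omega^2\le Z+\omega^2(\mathcal L_{M+1}-\mathcal L_1).\tag{18}$$
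Since $\mathcal L$ is bounded, $\Omega^2\le C_*(1+\|e\|^2)$.

It remains to compare $\mathcal E$ with $\Omega$. We have $\mathcal Y(\theta_m,\mu_m)=|u_m|$ and $\|u\|\le C\Omega/\eta$. The normal-cone property of $n_m$ gives
$$\mathcal X(\theta_{m+1},\mu_{m+1})\le|h_{m+1}+n_m/\beta|\le C(|a_m|+|b_m|+|r_m|).$$
This proves (7), after enlarging $C_*$. Parts (i) and (ii) follow from Lemma 2.

**Step 7: feasibility.** Assumption 3 gives $|B^\top b|\ge\sigma_0|b|$ for $\tau$-active $b$, where $\sigma_0=c_0/\sup|\tilde B|$. (If $\tilde B\equiv0$, only $b=0$ is $\tau$-active, and we take $\sigma_0=1$.) Suppose that
$$\bar\mu>\max\Big\{\frac{\sup F-\inf F+1}{\tau},\ \frac{\sup|\nabla F|}{\sigma_0}\Big\}.\tag{19}$$

In the setting of (iii), $Z=\omega^2$. So (18) gives $\mathcal L_{M+1}\ge F(\theta_1)-1$ whenever $R$ divides $M$. It also gives $a_m,b_m\to0$, and hence $\liminf\mathcal L_m\ge F(\theta_1)-1$.

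Take any subsequence along which $(h_m,\mu_m,B_m)$ converges, with limit $(h,\mu,B)$. Since $\mathcal X\to0$, we have $\mu_j=0$ where $h_j>0$, and $\mu_j=\bar\mu$ where $h_j<0$. Thus
$$\bar\mu\sum_j(h_j)_-\le\sup F-\inf F+1,$$
and $\mu$ is supported on $\{j:|h_j|<\tau\}$. Since $\mathcal Y\to0$,
$$\sigma_0|\mu|\le|B^\top\mu|\le\sup|\nabla F|.$$
Therefore $\limsup|\mu_m|<\bar\mu$. Every such limit has $h\ge0$ and $\mu_jh_j=0$. For large $m$, each $h_j(\theta_m)_-$ is at most a fixed multiple of $\mathcal X(\theta_m,\mu_m)$, so (7) gives square-summability. ∎

### B. Analysis of Theorem 2

*Proof of (i).* Let $\Gamma_j$ be the derivative of $h_j$ with respect to agent $j$'s logits. Then $B_{jk}=B^j_{jk}=A_{jk}\Gamma_j$ and $\tilde B_{jk}=\tilde A_{jk}\Gamma_j$. Hence, for some $c'>0$,
$$\langle B^\top b,\tilde B^\top b\rangle=\sum_{i,j}[A\tilde A^\top]_{ij}\langle b_i\Gamma_i,b_j\Gamma_j\rangle\ge c'\sum_jb_j^2|\Gamma_j|^2.$$

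The function $G_j$ is smooth on the compact polytope of agent $j$'s policies, and $\Gamma_j$ extends continuously to this polytope. The extension vanishes exactly at the critical points of the restrictions of $G_j$ to the open faces, vertices included.

By Sard's theorem, almost every $c_j$ is not a critical value on any face. For such $c_j$, compactness bounds $|\Gamma_j|$ away from zero on $\{|h_j|\le\tau\}$ for small $\tau$. Finally, if $A=I$ then $\tilde A=2\,\mathrm{diag}(\ell_{ii})$, and Lemma 1 applies. ∎

*Proof of (ii).* The matrix $L$ is a Gram matrix with constant diagonal, so $\sqrt{\ell_0-\ell_{ij}}$ satisfies the triangle inequality. Hence
$$0\le\ell_0-\ell_{ij}\le\mathrm{dist}(i,j)^2(\ell_0-\ell_1).$$
Also,
$$\tilde B_{jk}-2\ell_0B_{jk}=\sum_l(\ell_{lk}+\ell_{kj}-2\ell_0)B^l_{jk}.$$
By Lemma 2, the row and column sums of the norms of these blocks are at most $C_2(\ell_0-\ell_1)/N$, where $C_2=C_2(\gamma,\kappa_p,C_1)$. Schur's test gives the same bound for the operator norm. Thus, for $\tau$-active $b$,
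$$\langle B^\top b,\tilde B^\top b\rangle\ge\frac{2\ell_0\sigma-C_2(\ell_0-\ell_1)}N\,|B^\top b|\,|b|.$$
For $d\le2$, (22) and (23) below show that $\ell_0/(\ell_0-\ell_1)\to\infty$. This proves the claim. ∎

The negative results use the following construction. Take $y_0<\frac12$ and a smooth odd function $\varphi$ with $\varphi(y)=y$ for $|y|\le y_0$. Require also that $0<\varphi'\le1$, that $\varphi''$ is bounded, and that $\sup\varphi<\frac12$. In every state, agent $j$ chooses action $1$ with probability $\frac12+\varphi(\theta_j)$, and action $0$ otherwise.

**Lemma 5.** Let $\alpha\ne0$ and consider
$$x_{m+1}=P_{[-\bar\mu/2,\bar\mu/2]}\big(x_m-\beta\alpha\varphi(\hat y_m)\big),\qquad y_{m+1}=y_m+\eta\alpha\varphi'(\hat y_m)\hat x_{m+1}.\tag{20}$$
Here $\hat y$ and $\hat x$ have the form (2), with exponentially decaying kernels that depend only on $m-k$. Let their sums be $\ell'$ and $\ell''$ respectively. Suppose that $\ell'+\ell''<0$, or that both kernels vanish. If $\eta\beta$ is small enough, then from every $(x_1,y_1)\ne0$ the measure $\mathcal E_m$ of the Lagrangian $\alpha x\varphi(y)$ does not tend to zero.

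*Proof of (iii).* Take a single state and $y_0=\frac14$. Let $g_j$ be $N(1-\gamma)$ times agent $j$'s action, and set $c_j=N/2$ and $f_j=-\bar\mu g_j/2$. Then $h_j=\varphi(\theta_j)$ and
$$\mathcal L=\sum_j(\mu_j-\bar\mu/2)h_j+\text{const}.\tag{21}$$
Here $\tilde B=2\,\mathrm{diag}(\ell_{ii})B$, so Assumption 3 holds with $\tau=\frac14$ whenever all $\ell_{ii}>0$.

On the complete network or the directed cycle, $p_m\equiv\mathbf1$. By (4), each agent follows (20) with $x=\mu_j-\bar\mu/2$, $y=\theta_j$, $\alpha=1$ and $\ell'=\ell''=\ell_{jj}$. On the complete network the kernels vanish. On the directed cycle, $W_{jj}=\frac12$ and $\mathbb E_\nu\mathsf T_j=N-1$, so
$$\ell_{jj}=(N-1)-(N-1)-(N/2-1)=1-N/2<0.$$
Lemma 5 applies in both cases. ∎

### C. Analysis of Theorem 3

*Proof of (iii).* On the torus, (3) gives $(I-W)L=NW^2-\mathbf1\mathbf1^\top$. Its diagonal entries yield
$$\ell_0-\ell_1=\frac{N-2d-1}{2d}>0.\tag{22}$$
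Also $\ell_0=\sum_r\lambda_r^2/(1-\lambda_r)$, summed over the eigenvalues $\lambda_r\ne1$ of $W$. Using $z^2/(1-z)=1/(1-z)-1-z$,
$$\frac{\ell_0}N=\frac{2d+1}{2d}U_n-\frac{2d+2}{2d+1}+\frac2N,\qquad U_n=\frac1N\sum_{k\in\mathbb Z_n^d\setminus\{0\}}\Big(1-\frac1d\sum_{i=1}^d\cos\frac{2\pi k_i}n\Big)^{-1}.\tag{23}$$
These are classical lattice sums [13]. They satisfy $U_n\sim n/6$ for $d=1$, $U_n\sim\frac2\pi\log n$ for $d=2$, and $U_n\to1/(1-\mathsf p_d)$ for $d\ge3$. Substituting into $\chi^*=4\ell_0/(\ell_0-\ell_1)-1$ proves the claim. For $d=3$, the value $1/(1-\mathsf p_3)\approx1.5164$ gives the limit $14.03$. ∎

*Proof of (i).* The torus is bipartite. Let $\Sigma$ reverse the sign of the coordinates of odd agents, acting on either multipliers or parameters.

Each policy uses only its owner's parameter, so $S=\ell_0B$. The matrix $T$ multiplies the diagonal blocks of $B$ by $\ell_0$ and the other blocks by $\ell_1$. Therefore
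$$\tilde B=\tfrac12(3\ell_0+\ell_1)B+\tfrac12(\ell_0-\ell_1)\Sigma B\Sigma.$$
If $b$ is $\tau$-active, so is $\Sigma b$, and $|B^\top\Sigma b|\le\chi\sigma|b|\le\chi|B^\top b|$. Hence
$$\langle B^\top b,\tilde B^\top b\rangle\ge\tfrac12(\ell_0-\ell_1)(\chi^*-\chi)\sigma^2|b|^2.\qquad∎$$

*Proof of (ii).* Since $|\ell_1|\le\ell_0$, we have $\chi>\chi^*\ge1$. Put $t=(\chi+1)/(\chi-1)>1$, and use the policy above with $y_0\in(\frac1{2t},\frac12)$. Choose a perfect matching $j\leftrightarrow j'$ of the torus.

Give each agent two state bits, initially zero. The first records its own last action, and the second copies its partner's first bit. Set
$$g_j=N(1-\gamma)\big(\text{action}+t\gamma^{-2}\cdot\text{second bit}\big),\qquad c_j=N(1+t)/2,\qquad f_j=-\bar\mu g_j/2.$$
Then $h_j=\varphi(\theta_j)+t\varphi(\theta_{j'})$, and (21) holds. The unique optimum is $\theta=0$, with all multipliers equal to $\bar\mu/2$.

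Take $\tau=ty_0-\frac12$. If $|h_j|\le\tau$, then $|\varphi(\theta_{j'})|\le y_0$, so $\varphi'(\theta_{j'})=1$. When one constraint of a pair is nearly active, its row of $B$ has norm in $[t,\sqrt{1+t^2}]$. When both are, their block has singular values $t\pm1$. Different pairs involve disjoint parameters, so the problem lies in $\mathcal C(\chi)$ with $\sigma=t-1$.

Start the even agents at $(\theta_j,\mu_j)=(y,\bar\mu/2+x)$ and the odd agents at $(-y,\bar\mu/2-x)$, with $(x,y)\neq0$. Let $H^0$ and $H^1$ be the kernels in (2) for equal and adjacent agents. The updates preserve this form and reduce to (20) with $\alpha=1-t$. The kernel of $\hat y$ is $H^0$, and that of $\hat x$ is $(H^0-tH^1)/(1-t)$. Thus
$$\ell'+\ell''=\ell_0+\frac{\ell_0-t\ell_1}{1-t}=\tfrac12(\ell_0-\ell_1)(\chi^*-\chi)<0.$$
The full stationarity measure dominates that of one even agent, so Lemma 5 completes the proof. ∎

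## IX. Appendix

### A. Proof of Lemma 1

If the period is $Q$, then $p_{m+Q+1}-p_{m+1}=W_{m:1}(p_{Q+1}-p_1)$. The vector in parentheses has zero sum, so this is $O(\lambda^m)$ by (1). Hence $|\ell_{ij,m+Q}-\ell_{ij,m}|\le Cm\lambda^m$. So $\ell_{ij,m}$ is a periodic sequence plus an absolutely summable one, and $\epsilon_R=O(1/R)$.

For a fixed network, $p_m\to N\nu$, and dominated convergence gives (3).

For an undirected network, the walk is reversible and $\nu$ is proportional to the degree. Let $\lambda_r\in(-1,1)$ be its nontrivial eigenvalues, with eigenfunctions $\Phi_r$ orthonormal in $L^2(\nu)$. Then
$$[W^k]_{ij}/\nu_i-1=\sum_r\lambda_r^k\Phi_r(i)\Phi_r(j),\qquad \ell_{ij}=\sum_r\frac{\lambda_r^2}{1-\lambda_r}\Phi_r(i)\Phi_r(j).$$
So $L$ is symmetric and positive semidefinite.

If $\ell_{jj}=0$, then $\lambda_r\Phi_r(j)=0$ for all $r$, and hence $W_{ij}=\nu_i$ for all $i$. Thus $j$ is adjacent to every agent and $\nu$ is uniform, which forces the network to be complete. In that case $W=\mathbf1\mathbf1^\top/N$ and $H\equiv0$. ∎

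### B. Proof of Lemma 2

The score-function formula gives
$$NB^l_{jk}=\sum_{s\le s'}\gamma^{s'}\,\mathbb E[g_{j,s'}\nabla_{\theta_k}\log\pi_{l,s}]^\top.$$
The score is zero if $\mathrm{dist}(l,k)>\kappa_p$.

Influence travels at most $\kappa_p$ hops per step. If $\kappa_p(s'-s)<\mathrm{dist}(j,l)$, then $g_{j,s'}$ is conditionally independent of agent $l$'s action at time $s$, given the state at time $s$. The score has conditional mean zero, so such terms vanish. Summing the remaining terms gives the bound on $B^l_{jk}$.

The same argument applies to $f_j$. Truncation drops only pairs with $\mathrm{dist}(j,l)>\kappa+\kappa_p$, so its bias is $O(\gamma^{(\kappa+1)/\kappa_p})$. An average of $K_m$ independent bounded samples has variance $O(1/K_m)$. ∎

### C. Proof of Lemma 3

Put $z_m=x_my_m$, and let $m_0$ minimize $|z_m|$ on $I$. Since $k_m$ is bounded,
$$\Big|\sum_Jk_mz_m\Big|\le R\epsilon_R|z_{m_0}|+CR\sum_I|\Delta z_m|\le\epsilon_R\sum_I|z_m|+CR\sum_I|\Delta z_m|.$$
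Sum over $I$ and apply Cauchy–Schwarz. ∎

### D. Proof of Lemma 4

Put $b_m=x_{m+1}-x_m$, $\varrho=\varrho_I$ and $E_m=\psi_{m+1}-\psi_m-b_mv_m$. Call step $m$ *fast* if $|\zeta_m|>4\varrho$.

On a run of consecutive fast steps, $\zeta$ keeps one sign, including at the end of the last step. Suppose it is positive, the other case being symmetric. Then $x$ is nondecreasing, and the steps occur in this order:

- While $x_{m+1}<\bar\mu$, we have $E_m=-v_mw_m$.
- If $x_m<\bar\mu=x_{m+1}$, then $E_m\le-\zeta_m^2/2+\varrho(\zeta_m+\frac32\varrho)\le0$.
- Once $x_m=\bar\mu$, we have $E_m=0$.

Each run therefore contributes at most $\phi_I$. This settles the case in which all steps are fast.

Otherwise, let $m_1\le m_2$ be the first and last steps that are not fast, and put $V=\sum_{m=m_1}^{m_2}|v_m|$. If $v$ has one sign on $I$, then $V=|\zeta_{m_2+1}-\zeta_{m_1}|\le9\varrho$. If not, then $|v_m|\le o_I$ and $V\le Ro_I$.

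For $m_1\le m\le m_2$, we have $|b_m|\le6\varrho+V$. Therefore
$$\sum_{m=m_1}^{m_2}E_m\le\tfrac12(5\varrho)^2+(6\varrho+V)V\le C(\varrho^2+R^2o_I^2).$$
The remaining steps form at most two fast runs. ∎

### E. Proof of Lemma 5

Suppose that $\mathcal E_m\to0$.

*The iterates tend to zero.* If $y_m$ had a finite nonzero limit point, then along that subsequence $\mathcal X\to0$ would force $|x_m|\to\bar\mu/2$, while $\mathcal Y\to0$ would force $x_m\to0$. Since $y$ has bounded increments, it follows that $y_m$ tends to $0$, $+\infty$ or $-\infty$.

If $y_m\to+\infty$, then $\hat y_m\to+\infty$, and eventually $x_m=-\mathrm{sign}(\alpha)\bar\mu/2$. Then $\alpha\hat x_m<0$ eventually, so $y$ decreases, a contradiction. The case $-\infty$ is symmetric. Hence $y_m\to0$, and $\mathcal Y\to0$ gives $x_m\to0$.

*They cannot do so quickly.* Put $\omega=\sqrt{\eta\beta}$, $Y=\sqrt{\beta/\eta}\,y$ and $z=(x,Y)$. Let $\lambda$ be a decay rate of both kernels. By (20),
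$$|z_{m+1}-z_m|\le C\omega\sum_{k\le m}\lambda^{m-k}|z_k|.$$
If $|z_{k+1}|\ge\sqrt\lambda\,|z_k|$ for all $k<m$, the right side is at most $C\omega|z_m|/(1-\sqrt\lambda)$. For small $\omega$, induction therefore gives, for all $m$,
$$|z_{m+1}-z_m|\le C\omega|z_m|,\qquad|z_{m+1}|\ge\sqrt\lambda\,|z_m|>0.\tag{24}$$

*A quadratic form does not decrease.* After some time $m_0$, the projection is inactive and $\varphi$ is evaluated only on its linear part. Put $\varpi=\alpha\omega$. By (24), for $m_0\le k\le m$,
$$z_{k+1}-z_k=\varpi(-Y_m,x_m)+O\big(\omega^2(m-k+1)\lambda^{-(m-k)/2}|z_m|\big).$$
Insert this into (2). The times before $m_0$ contribute $O(\lambda^m)$, which is $o(|z_m|)$ by (24). So for large $m$, up to errors $O(\omega^3|z_m|)$,
$$x_{m+1}=x_m-\varpi Y_m-\varpi^2\ell'x_m,\qquad Y_{m+1}=Y_m+\varpi x_m-\varpi^2(1+\ell'')Y_m.$$

The form $V(z)=x^2+Y^2+\varpi(\ell'-\ell''-1)xY$ is positive definite for small $\omega$. Direct substitution gives
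$$V(z_{m+1})-V(z_m)=-\varpi^2(\ell'+\ell'')|z_m|^2+O(\omega^3|z_m|^2).$$
If $\ell'+\ell''<0$, then $V(z_m)$ eventually increases. If both kernels vanish, the update is exactly $x_{m+1}=x_m-\varpi Y_m$, $Y_{m+1}=Y_m+\varpi x_{m+1}$, which conserves $V$. Since $z_m\ne0$, both cases contradict $z_m\to0$. ∎

## References

[1] P. Dai, H. Wang, D. Wang and W. Yu, "Distributed primal-dual algorithm for constrained multi-agent reinforcement learning under coupled policies," arXiv:2511.15053.

[2] D. Ying, Y. Zhang, Y. Ding, A. Koppel and J. Lavaei, "Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities," NeurIPS, 2023.

[3] A. Stooke, J. Achiam and P. Abbeel, "Responsive safety in reinforcement learning by PID Lagrangian methods," ICML, 2020.

[4] T. Moskovitz et al., "ReLOAD: Reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs," ICML, 2023.

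[5] M. Lu, M. Q. Lin, M. Chen and S. Vaswani, "Augmented Lagrangian method for last-iterate convergence for constrained MDPs," arXiv:2605.11694.

[6] J. Ramirez and S. Lacoste-Julien, "Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise," arXiv:2509.22500.

[7] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

[8] S. Amaya-Corredor, M. Calvo-Fullana and A. Jonsson, "Scalable constrained multi-agent reinforcement learning via state augmentation and consensus for separable dynamics," arXiv:2605.30461.

[9] T. Zhu, F. He, K. Chen, M. Song and D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," ICML, 2023.

[10] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," SIAM J. Control Optim., vol. 17, 1979.

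[11] L. Zhu and J. Li, "Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity," arXiv:2607.08954.

[12] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," IEEE Trans. Autom. Control, vol. 60, 2015.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.
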